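# Offline Constrained Reinforcement Learning with Linear MDPs at the Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning (RL) under constraints in infinite-horizon linear MDPs, with data that cover a single target policy. Let $d$ be the feature dimension, $H=1/(1-\gamma)$ the effective horizon and $C^*$ the concentrability coefficient. The efficient algorithm of Hong and Tewari finds an $\epsilon$-optimal, $\epsilon$-feasible mixture of policies from $\widetilde O((C^*)^2d^3H^2/(\phi\epsilon)^2)$ samples, where $\phi$ is a Slater margin. We give a polynomial-time algorithm that needs

$$\widetilde O\Big(C^*d\,\big(H/\epsilon^{2}+(H/\epsilon)^{4/3}\big)\Big)$$

samples. This is minimax optimal up to logarithms whenever $\epsilon\le H^{-1/2}$. The algorithm requires no Slater condition, no knowledge of $C^*$ and no linearity of the rewards, and it returns one stationary policy. We also obtain the minimax rate for exact feasibility. In every bound, $H$ can be replaced by a bound on the span of the value functions.

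## 1 Introduction

In offline constrained RL, a learner must turn logged transitions into a policy that earns high reward and keeps several other signals above given thresholds. The log usually covers only a few policies, and the state space may be too large to enumerate. The standard model for these two difficulties is a linear MDP [10] with single-policy concentrability [17].

Hong and Tewari [9] showed that the rate $\epsilon^{-2}$ can be attained efficiently in this model. We improve their dependence on each of $C^*$, $d$, $H$ and $\phi$. For small $\epsilon$, no further improvement is possible beyond logarithms.

The main difficulty is to be linear in $d$ and in $H$ at once. Earlier primal-dual methods reweight the data to match the mean feature of a policy. This does not control the variance of the reweighted data, which is what a bound linear in $H$ requires. We therefore also constrain second moments, using a matrix multiplier. This multiplier has $d^2$ entries, and so do the policies that respond to it. Most of our analysis shows that they cost only $\widetilde O(d)$ statistically.

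**Table 1.** Sample complexity of efficient algorithms, up to logarithms, for returns normalized to $[0,1]$. Here $c$ is a feature coverage ratio. The last two rows show the leading term.

| Setting | Algorithm | Constraints | Needs Slater | Samples |
|---|---|---|---|---|
| Tabular | DPDL [4] | exact | yes | $C^*\min\{SA,S+I\}H^2/(\phi\epsilon)^2$ |
| Linear | Gabbianelli et al. [7] | none | – | $c^2d^3H^4/\epsilon^4$ |
| Linear | FOGAS [15] | none | – | $(1+c)^2d^2H^2/\epsilon^2$ |
| Linear | Hong and Tewari [9] | none | – | $(C^*)^2d^3H^2/\epsilon^2$ |
| Linear | Hong and Tewari [9] | approximate | yes | $(C^*)^2d^3H^2/(\phi\epsilon)^2$ |
| Linear | **Theorem 6** | approximate | no | $C^*dH/\epsilon^2$ |
| Linear | **Theorem 8** | exact | yes | $C^*dH/(\phi\epsilon)^2$ |

### 1.1 Related Work

**Offline RL with Linear MDPs.** The closest work is [9], which builds on the saddle-point formulation of Gabbianelli et al. [7]. Neu and Okolo [15] improved its unconstrained result and removed the need to know the coverage. Their feature coverage condition is weaker than concentrability, so our theorem does not subsume theirs. For episodic problems without constraints, Zanette et al. [22] give a pessimistic actor-critic method, and [20, 21] prove variance-aware bounds when the data covariance is well conditioned.

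**Constrained RL.** Chen et al. [4] treat the tabular offline problem, with a gap of $H$ to their lower bound. Like them, we verify a candidate policy before returning it, and we tighten the thresholds to obtain exact feasibility. Ko et al. [11] give an oracle-efficient method for general function classes. It assumes a Slater condition, a known $C^*$ and a realizable density ratio. The works [14, 18] assume a simulator. We know of no earlier minimax-optimal algorithm for offline linear constrained MDPs. Our lower bounds adapt standard constructions; see [17, 18, 23] for closely related tabular results.

**Techniques.** Saving a factor $H$ through total variance goes back to Azar et al. [2]. First-order bounds from the log loss appear in [1, 6]. Second-order bounds from distributional likelihoods and betting losses appear in [19, 13]. Our dual player combines the logarithmic-regret analysis of [8] with the log-determinant regularizer [5]. Our covering argument combines Maurey's empirical method [16] with Gaussian rank reduction [3].

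## 2 Preliminaries

**Notations.** We write $\Delta(\cdot)$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $[v]_a^b$ for $v$ clipped to $[a,b]$. State-action pairs are written $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$.

A constrained MDP has finite sets $\mathcal S$ and $\mathcal A$, an initial state $s_0$, an unknown kernel $P$, and known rewards $r_0,\dots,r_I:\mathcal X\to[0,1]$. For $\gamma<1$, let $J_i(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tr_i(x_t)$. We also allow $\gamma=1$, in which case $J_i$ is the long-run average reward. Given $\tau_1,\dots,\tau_I\in[0,1]$, the problem is

$$\max_\pi J_0(\pi)\quad\text{subject to}\quad J_i(\pi)\ge\tau_i,\quad i=1,\dots,I.$$

The unconstrained problem is the case $I=0$.

Define the restart kernel $\bar P(\cdot|x)=\gamma P(\cdot|x)+(1-\gamma)\delta_{s_0}$. An *occupancy measure* is a $\mu\in\Delta(\mathcal X)$ with

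$$\textstyle\sum_a\mu(s,a)=\sum_x\mu(x)\bar P(s|x)\qquad\text{for all }s.\tag{1}$$

These are the normalized discounted occupancies of policies if $\gamma<1$, and their stationary distributions if $\gamma=1$.

### 2.1 Linear MDP

**Assumption 1 (Linear transitions).** We have $P(s'|x)=\langle\varphi(x),\psi(s')\rangle$ for a known $\varphi:\mathcal X\to\mathbb R^d$ with $\|\varphi(x)\|\le1$. For a known $D\ge1$, every $v:\mathcal S\to\mathbb R$ satisfies $\|\sum_sv(s)\psi(s)\|\le D\|v\|_\infty$.

The assumptions of [9] imply this with $D=D_\psi\sqrt d$. Since $\bar Pv=P(\gamma v+(1-\gamma)v(s_0))$,

$$\bar Pv=\langle\varphi(\cdot),b\rangle\quad\text{for some }b\text{ with }\|b\|\le D\|v\|_\infty.\tag{2}$$

**Assumption 2 (Span).** A number $B\ge1$ is known such that, for each stationary $\pi$ and each $i$, some $v:\mathcal S\to[0,B]$ satisfies

$$\textstyle v(s)+J_i(\pi)=\sum_a\pi(a|s)\big(r_i(s,a)+\bar Pv(s,a)\big)\qquad\text{for all }s.\tag{3}$$

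For $\gamma<1$ this holds automatically with $B=H$, because the discounted value function solves (3).

### 2.2 Offline Learning and Data Coverage

The learner receives $n$ independent transitions $(x,s')$ with $x\sim\mu_B$ and $s'\sim P(\cdot|x)$. The distribution $\mu_B$ is unknown.

**Assumption 3 (Concentrability).** Some occupancy measure $\mu^*$ satisfies $\mu^*\le C^*\mu_B$ and $\langle\mu^*,r_i\rangle\ge\tau_i$ for $i=1,\dots,I$.

We compete with $J^*=\langle\mu^*,r_0\rangle$. Taking $\mu^*$ to be the occupancy of an optimal policy gives the setting of [9].

We replace each $s'$ by $s_0$ independently with probability $1-\gamma$, so that from now on $s'\sim\bar P(\cdot|x)$. We then form three batches $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $N=\lfloor n/3\rfloor$.

## 3 Algorithm Design

Fix a guess $\tau_0\in[0,1]$ for $J^*$. We look for a solution of (1) with $\langle\mu,r_i\rangle\ge\tau_i$ for $i=0,\dots,I$. The multipliers of this feasibility problem lie in a simplex, so no Slater condition is needed to bound them. The problem is also invariant under scaling once the constraints are written as $\langle\mu,r_i-\tau_i\rangle\ge0$. We can therefore represent $\mu$ as $w\mu_B$ with $w:\mathcal X\to[0,1]$, without knowing $C^*$.

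Given $\epsilon,\delta\in(0,1)$, set

$$\Gamma=\frac{10^6\,ndDB|\mathcal A|(I+1)}{\epsilon\delta},\qquad L=\log\Gamma,\qquad R=32L,$$

$$\kappa=\frac{\epsilon}{100B},\qquad\eta=\frac14\min\Big\{\kappa B,\frac{\kappa^{1/3}}R\Big\},\qquad\rho=\frac1B+\eta R.$$

These choices give

$$\eta\le1/400,\qquad\eta/B\le\kappa/4,\qquad100\kappa\le\rho\le2,\qquad\eta\rho^2\le\kappa.\tag{4}$$

We write $a\lesssim b$ if $a\le KL^Kb$ for a universal constant $K$. *With high probability* means with probability at least $1-10/\Gamma$. The statistical error is

$$\xi=K_0L^{K_0}\,\frac d{\eta N},$$

where $K_0$ is a sufficiently large universal constant.

For $z\in\mathbb R^d$, let $z^\circ$ be $z$ with each coordinate rounded toward zero to a multiple of $\Gamma^{-8}$. Then $\|z-z^\circ\|\le\Gamma^{-7}$. The grid $\mathcal G=\{z^\circ:\|z\|\le\Gamma^2\}$ has $\log|\mathcal G|\le11dL$.

The dual variable is $\theta=(p,\zeta,M)$. It ranges over the set $\Theta_0$ defined by $p\in\Delta(\{0,\dots,I\})$, $\|\zeta\|\le D$, $M\succeq0$ and $\operatorname{tr}M\le D^2$. Put

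$$c_p(x)=\frac1B\sum_ip_i(r_i(x)-\tau_i),\qquad q_\zeta(x)=[\langle\varphi(x),\zeta^\circ\rangle]_{-2}^2,\qquad m_M(x)=\min\{\varphi(x)^\top M\varphi(x),R\}.$$

For consecutive pairs $x,x'$, the *payoff with curvature $\beta$* is

$$\ell^\beta_\theta=g_\zeta+\beta g_\zeta^2+e_\theta,\qquad g_\zeta=q_\zeta(x')-q_\zeta(x),\qquad e_\theta=c_p(x')+\eta\big(m_M(x)-m_M(x')\big).$$

Here $|g_\zeta|\le4$ and $|e_\theta|\le\rho$. The vector $\zeta$ is the multiplier for the first moments of the features, and $M$ is the multiplier for the second moments. The term $\beta g_\zeta^2$ will absorb sampling noise.

For a weight function $w$ and a stationary policy $\pi$, write

$$\mathbb E_{w,\pi}[f]=\mathbb E\big[w(x)f(x,x')\big],\qquad x\sim\mu_B,\quad s'\sim\bar P(\cdot|x),\quad a'\sim\pi(\cdot|s'),\quad x'=(s',a').$$

This quantity is linear in $w$ and linear in $\pi$.

The *pairs of a transition* $(x,s')$ are $x$ and all $(s',a)$. For a batch $\mathcal D$, let $\Theta(\mathcal D)$ be the convex set of $\theta\in\Theta_0$ such that

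$$|\langle\varphi(y),\zeta\rangle|\le1\quad\text{and}\quad\varphi(y)^\top M\varphi(y)\le1\tag{5}$$

for every pair $y$ of every transition in $\mathcal D$.

### 3.1 Analysis

At the multiplier that represents a value function, the matrix term cancels the curvature term. The curvature therefore costs almost nothing.

**Lemma 1.** For every stationary $\pi$ and every $i\in\{0,\dots,I\}$, there is a $\theta\in\Theta_0$ satisfying (5) on all of $\mathcal X$ such that, for every $w$,

$$\mathbb E_{w,\pi}[\ell_\theta^\eta]\le\mathbb E_{w,\pi}[1]\Big(\frac{J_i(\pi)-\tau_i}B+\kappa\Big).$$

*Proof.* Take $v$ from (3) and let $q=\bar Pv/B\in[0,1]$. By (2), $q=\langle\varphi,\zeta\rangle$ with $\|\zeta\|\le D$. Let $p$ be the point mass at $i$, let $M=\zeta\zeta^\top$, and put $g=q(x')-q(x)$. Equation (3) gives

$$\mathbb E[g+c_p(x')\mid x]=(J_i(\pi)-\tau_i)/B,\qquad|\mathbb E[g\mid x]|\le1/B.$$

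Moreover, $g^2+q(x)^2-q(x')^2=-2q(x)g$. Hence the terms multiplied by $\eta$ contribute at most $2\eta/B\le\kappa/2$ given $x$. Rounding $\zeta$ changes the payoff by at most $4\Gamma^{-7}\le\kappa/2$. ∎

It thus suffices to find one pair $(w,\pi)$ with $\mathbb E_{w,\pi}[\ell^\eta_\theta+O(\kappa)]>0$ for all such $\theta$. We obtain it from a game. The $\theta$-player learns online from fresh samples, while the $\pi$-player and the $w$-player respond to it.

### 3.2 Bounding the Regret of the $\pi$-Player

Let $F_\theta=q_\zeta+c_p-\eta m_M$. Let $\pi_\theta(s)$ maximize $F_\theta(s,\cdot)$, with ties broken in a fixed order. This policy ignores the curvature term, at the following price.

**Lemma 2.** If $0\le\beta\le\eta/9$, then for all $\theta,x,s',a$,

$$\ell_\theta^\beta\big(x,(s',a)\big)\le\ell_\theta^{3\beta}\big(x,(s',\pi_\theta(s'))\big)+2\kappa.$$

*Proof.* Let $g,e$ be the values of $g_\zeta,e_\theta$ at action $a$, and let $g_*,e_*$ be their values at $\pi_\theta(s')$. The gap $u=g_*+e_*-g-e$ lies in $[0,8]$. Also $g^2\le3g_*^2+3u^2+12\rho^2$. Therefore

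$$g+e+\beta g^2\le g_*+e_*+3\beta g_*^2-u(1-3\beta u)+12\beta\rho^2.$$

The claim follows from (4). ∎

### 3.3 Bounding the Regret of the $w$-Player

The $w$-player should keep the pairs $x$ with positive expected payoff. Put

$$V_\zeta(s)=\max_aq_\zeta(s,a),\qquad Y_\theta(s)=\max_aF_\theta(s,a)-V_\zeta(s),$$

so that $|Y_\theta|\le\rho$. Under $\pi_\theta$, the conditional mean of $\ell^0_\theta$ given $x$ is

$$G_\theta(x)=\big(\bar PV_\zeta(x)-q_\zeta(x)\big)+\bar PY_\theta(x)+\eta m_M(x).$$

We estimate $G_\theta$ from $\mathcal D_0$. The function $Y_\theta$ has many parameters but a small range, and least squares suffices for it:

$$\widehat Y_\theta=[\langle\varphi,\hat b\rangle]_{-\rho}^\rho,\qquad\hat b\in\arg\min_{\|b\|\le2D}\sum_{(x,s')\in\mathcal D_0}\big(\langle\varphi(x),b\rangle-Y_\theta(s')\big)^2.\tag{6}$$

For $V_\zeta$ we need an error that adapts to the unknown conditional variance. We get it by predicting the digits of $V_\zeta(s')$, whose probabilities are linear by (2).

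Let $j_0=\lceil\log_2(1/\kappa)\rceil$. For $-5\le j<j_0$, define $\operatorname{dig}_j(v)=\lfloor2^{j+2}v\rfloor\bmod4$. Given a center $v_0$ and an integer $j$, let $o_j$ be the smallest multiple of $2^{-j-1}$ with $2^j(v_0-o_j)\in[\frac14,\frac34]$. For $k\in\{0,1,2,3\}$, set

$$T_j(v)=2^{-j}\lfloor2^j(v-o_j)\rfloor,\qquad A_{jk}(v_0)=(T_{j+1}-T_j)(k2^{-j-2}).$$

**Lemma 3.** For $v,v_0\in[-2,2]$, we have $|A_{jk}(v_0)|\le32$ and

$$\Big|\sum_jA_{j,\operatorname{dig}_j(v)}(v_0)-(v-v_0)\Big|\le\kappa,\qquad\sum_jA_{j,\operatorname{dig}_j(v)}(v_0)^2\le86(v-v_0)^2.$$

For each $(j,k)$, use the label $y(s')=\mathbb 1\{\operatorname{dig}_j(V_\zeta(s'))=k\}$ and solve the concave program

$$\max_b\sum_{(x,s')\in\mathcal D_0}\Big(y(s')\log\big(\langle\varphi(x),b\rangle+\tfrac1N\big)-\langle\varphi(x),b\rangle\Big)\tag{7}$$

subject to $\|b\|\le D$ and $0\le\langle\varphi(x),b\rangle\le1$ for $(x,s')\in\mathcal D_0$. For a maximizer $\hat b$, put $\widehat P_{jk}=[\langle\varphi,\hat b\rangle]_0^1$.

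With $\lambda=\eta/20000$ and $A_{jk}=A_{jk}(q_\zeta(x))$, define

$$\widehat G_\theta(x)=\sum_{j,k}(A_{jk}+\lambda A_{jk}^2)\widehat P_{jk}(x)+\widehat Y_\theta(x)+\eta m_M(x),\qquad w_\theta(x)=\mathbb 1\{\widehat G_\theta(x)+3\kappa\ge0\}.\tag{8}$$

**Lemma 4.** Suppose Assumption 3 holds and $\tau_0\le J^*$. With high probability, every $\theta\in\Theta_0$ satisfies

$$\mathbb E_{w_\theta,\pi_\theta}\big[\ell_\theta^{\eta/27}+6\kappa\big]\ge\kappa/C^*-\xi.$$

Lemmas 3 and 4 are proved in Appendix D.1.

### 3.4 Bounding the Regret of the $\theta$-Player

Say that $\theta$ *overflows* on a transition if one of its pairs $y$ has $|\langle\varphi(y),\zeta\rangle|>2$ or $\varphi(y)^\top M\varphi(y)>R$. With $\alpha=\kappa/\rho^2$, define the regularizer

$$\mathcal R(\theta)=\frac{\|\zeta\|^2}{2D^2}+\frac1\alpha\Big(\sum_ip_i\log p_i-\log\det M\Big).$$

A *pass* over a batch takes a domain $\Theta$, a curvature $\beta$ and an offset $h$. For $t=1,\dots,N$ it does the following.

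1. Compute $\theta_t=\arg\min_{\theta\in\Theta}\{\mathcal R(\theta)+\sum_{t'<t}f_{t'}(\theta)\}$ and set $\pi_t=\pi_{\theta_t}$. Choose $w_t:\mathcal X\to[0,1]$ using only data already read.
2. Read $(x_t,s_t')$. Put $x_t'=(s_t',\pi_t(s_t'))$, $\omega_t=w_t(x_t)$, $\varphi_t=\varphi(x_t)$, $\varphi_t'=\varphi(x_t')$ and $u_t=\varphi_t'-\varphi_t$.
3. If $\theta_t$ overflows on this transition, set $f_t=0$. Otherwise set
$$f_t(\theta)=\omega_t\Big(\langle u_t,\zeta\rangle+2\beta\langle u_t,\zeta\rangle^2+c_p(x_t')+\eta\big(\varphi_t^\top M\varphi_t-\varphi_t'^\top M\varphi_t'\big)\Big).$$

The *score* of the pass is the observable quantity

$$Z=\frac1N\sum_t\omega_t\big(\ell^{2\beta}_{\theta_t}(x_t,x_t')+h\big).$$

**Lemma 5.** Fix $\beta\in[\eta/27,\eta/3]$ and $h\in[0,17\kappa]$. Consider a pass over $\mathcal D=\mathcal D_1$ with $\Theta=\Theta(\mathcal D_0)$, or over $\mathcal D=\mathcal D_2$ with $\Theta=\Theta(\mathcal D_0\cup\mathcal D_1)$. With high probability, for all $\theta\in\Theta\cap\Theta(\mathcal D)$,

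$$\frac1N\sum_t\mathbb E_{w_t,\pi_t}\big[\ell^\beta_{\theta_t}+h-\kappa\big]-\xi\ \le\ Z\ \le\ \frac1N\sum_t\mathbb E_{w_t,\pi_t}\big[\ell^{3\beta}_\theta+h+7\kappa\big]+\xi.$$

The proof is in Appendix D.2. Since $w_t$ and $\pi_t$ are chosen before sample $t$ is read, their complexity plays no role in it.

## 4 Algorithm and Main Results

One pass yields a good average of pairs $(w_t,\pi_t)$, whereas Lemma 1 needs a single pair. We therefore average the weights, freeze them, and run a second pass to learn the policy.

> **Algorithm 1: Two-Pass Primal-Dual Algorithm**
>
> **Input:** $\mathcal D_0,\mathcal D_1,\mathcal D_2$, thresholds $\tau_1,\dots,\tau_I$, and $\epsilon,\delta,B,D$.
>
> **For** each multiple $\tau_0$ of $\epsilon/2$ in $[0,1]$:
>
> 1. Run a pass over $\mathcal D_1$ with $\Theta(\mathcal D_0)$, $\beta=\eta/27$, $h=7\kappa$ and $w_t=w_{\theta_t}$. Let $\bar w=\frac1N\sum_tw_t$.
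> 2. Run a pass over $\mathcal D_2$ with $\Theta(\mathcal D_0\cup\mathcal D_1)$, $\beta=\eta/3$, $h=17\kappa$ and $w_t=\bar w$. Let $\bar\pi(\cdot|s)=\frac1N\sum_t\pi_t(\cdot|s)$.
> 3. Accept $\bar\pi$ if the score of the second pass exceeds $\xi$.
>
> **Return** the accepted policy with the largest $\tau_0$. Abstain if there is none.

**Theorem 6.** Suppose Assumptions 1 and 2 hold. Algorithm 1 runs in time polynomial in $n,d,|\mathcal A|,I,1/\epsilon$ and $L$. With probability at least $1-\delta$, both of the following hold.

1. Any returned policy $\bar\pi$ satisfies $J_i(\bar\pi)\ge\tau_i-\epsilon$ for $i=1,\dots,I$.
2. If Assumption 3 holds and
$$n\ \ge\ KL^K\,C^*d\,\Big(\frac B{\epsilon^2}+\Big(\frac B\epsilon\Big)^{4/3}\Big)\tag{9}$$
for a universal constant $K$, then a policy is returned and $J_0(\bar\pi)\ge J^*-\epsilon$.

For discounted problems one can always take $B=1/(1-\gamma)$. The number of constraints enters (9) only through $L$. Part 1 needs no coverage assumption.

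*Proof.* There are at most $3/\epsilon$ guesses $\tau_0$. By a union bound, all uses of Lemmas 4 and 5 below are valid with probability at least $1-90/(\epsilon\Gamma)\ge1-\delta$.

*Accepted policies are good.* Suppose $\bar\pi$ is accepted, and fix $i\in\{0,\dots,I\}$. Let $\theta$ be given by Lemma 1 for $(\bar\pi,i)$. It lies in every set $\Theta(\mathcal D)$. The weight is constant during the second pass, so Lemma 5 and linearity in the policy give

$$0<Z-\xi\le\mathbb E_{\bar w,\bar\pi}\big[\ell^\eta_\theta+24\kappa\big]\le\mathbb E_{\bar w,\bar\pi}[1]\Big(\frac{J_i(\bar\pi)-\tau_i}B+25\kappa\Big).$$

Hence

$$J_i(\bar\pi)>\tau_i-\epsilon/4,\qquad i=0,\dots,I.\tag{10}$$

This proves part 1.

*Every guess $\tau_0\le J^*$ is accepted.* Apply Lemma 4 to each iterate of the first pass, and then use both inequalities of Lemma 5. For all $\theta\in\Theta(\mathcal D_0\cup\mathcal D_1)$, this gives

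$$\frac1N\sum_t\mathbb E_{w_t,\pi_t}\big[\ell_\theta^{\eta/9}+14\kappa\big]\ge\kappa/C^*-3\xi.$$

Lemma 2 lets us replace every $\pi_t$ by $\pi_\theta$. Linearity in the weight then gives

$$\mathbb E_{\bar w,\pi_\theta}\big[\ell_\theta^{\eta/3}+16\kappa\big]\ge\kappa/C^*-3\xi.$$

This applies to every iterate of the second pass. By the left inequality of Lemma 5, the score of that pass is at least $\kappa/C^*-4\xi$.

Since $1/(\kappa\eta)=4\max\{1/(\kappa^2B),R\kappa^{-4/3}\}$, condition (9) ensures $\kappa/C^*>5\xi$. So the guess is accepted.

Some guess lies in $(J^*-\epsilon/2,J^*]$. Part 2 now follows from (10) with $i=0$. The running time is established in Appendix C. ∎

### 4.1 Result on Minimax Optimality

The first term of (9) dominates when $\epsilon\le B^{-1/2}$. That term is necessary even without constraints.

**Theorem 7.** There is a universal $c>0$ with the following property. Let $d\ge8$, $C^*\ge8$, $B\ge12$, $\gamma\in[1-1/B,1]$ and $\epsilon\le c$. Consider a learner that outputs a stationary policy or a mixture of stationary policies. Suppose it is $\epsilon$-optimal with probability at least $9/10$ on every instance with $I=0$ and linear rewards that satisfies Assumptions 1–3 with $D=\sqrt d$ and $\mu^*$ optimal. Then $n\ge cC^*dB/\epsilon^2$.

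The proof is in Appendix E.

## 5 Extension to Exact Feasibility

As in [4, 9], exact feasibility uses a margin and coverage of a policy that attains it.

**Assumption 4 (Covered Slater policy).** For a known $\phi\in(0,1]$, some occupancy measure $\mu^\phi\le C^*\mu_B$ has $\langle\mu^\phi,r_i\rangle\ge\tau_i+\phi$ for $i=1,\dots,I$.

**Theorem 8.** Under Assumptions 1–4, run Algorithm 1 with thresholds $\tau_i+\phi\epsilon/2$ and accuracy $\phi\epsilon/2$. With

$$n=\widetilde O\Big(C^*d\Big(\frac B{\phi^2\epsilon^2}+\Big(\frac B{\phi\epsilon}\Big)^{4/3}\Big)\Big)$$

samples, its output satisfies $J_0(\bar\pi)\ge J^*-\epsilon$ and $J_i(\bar\pi)\ge\tau_i$ for all $i\ge1$, with probability at least $1-\delta$.

Conversely, take the learners and parameter ranges of Theorem 7, with $\phi\le1/4$ and $\delta=1/10$. Then this guarantee requires $n=\Omega(C^*dB/(\phi\epsilon)^2)$, even when $I=1$.

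*Proof.* The occupancy measure $(1-\epsilon/2)\mu^*+(\epsilon/2)\mu^\phi$ is at most $C^*\mu_B$. It meets the tightened thresholds and has reward at least $J^*-\epsilon/2$. Applying Theorem 6 to it proves the upper bound. The lower bound is proved in Appendix E. ∎

## 6 Conclusion

For small enough $\epsilon$, the sample complexity of offline constrained RL in linear MDPs is $\widetilde\Theta(C^*dB/\epsilon^2)$ for approximate feasibility and $\widetilde\Theta(C^*dB/(\phi\epsilon)^2)$ for exact feasibility. Both rates are attained in polynomial time by a stationary policy.

Two questions remain open. For $\epsilon>B^{-1/2}$, Theorems 6 and 7 differ by a factor of at most $B^{1/3}$, apart from logarithms. Our proof also uses concentrability, so it does not cover the feature coverage conditions studied in [7, 9, 15].

## Appendix A: Covering

The next lemma is the reason the matrix multiplier costs $d$ rather than $d^2$.

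**Lemma 9.** Let $\mathcal F$ be $\{Y_\theta:\theta\in\Theta_0\}$ or $\{e_\theta:\theta\in\Theta_0\}$, and let $\sigma\in[\Gamma^{-2},\rho]$. There are $j_1=O(L)$, numbers $\sigma_j\ge\sigma$ and finite classes $\mathcal F_0,\dots,\mathcal F_{j_1}$ with the following properties.

- Functions in $\mathcal F_j$ are bounded by $\sigma_j$ in absolute value, and $\sigma_j^2(d+\log|\mathcal F_j|)\lesssim\rho^2d$.
- Every $f\in\mathcal F$ is within $\sigma$, in supremum norm, of an element of $\sum_j\operatorname{conv}(\mathcal F_j)$.

*Proof.* Put $t_j=50\rho L2^{-j/2}$ and $\sigma_j=3t_j$. Let $j_1$ be the first index with $t_{j_1}\le\sigma/2$. Then $\sigma_j\ge\sigma$ for $j\le j_1$, and $2^{j_1}\le\Gamma^6$.

Let $f$ have parameter $(p,\zeta,M)$. Draw independent indices $i_l\sim p$ and vectors $z_l\sim\mathcal N(0,M)$. Let $\tilde z_l=z_l^\circ$ if $\|z_l\|\le\Gamma^2$, and $\tilde z_l=0$ otherwise. Define $f^{(j)}$ by replacing $p$ with the empirical distribution of $i_1,\dots,i_{2^j}$, and $M$ with $2^{-j}\sum_{l\le2^j}\tilde z_l\tilde z_l^\top$. Then $|f^{(j)}|\le\rho$. Over all parameters and all draws, $f^{(j)}$ ranges over a set of log-cardinality $O(2^jdL)$.

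Fix a pair $x$ and a level $j$. There are three sources of error.

- By Hoeffding's inequality, $c_p(x)$ changes by at most $4\sqrt L\,2^{-j/2}/B$, except with probability $2\Gamma^{-8}$.
- Before rounding, the quadratic form at $x$ is multiplied by $W\sim\chi^2_k/k$, where $k=2^j$. We have $\Pr(|W-1|>2\sqrt{t/k}+2t/k)\le2e^{-t}$ by [12, Lemma 1]. So $|W-1|\le22L2^{-j/2}$, except with probability $2\Gamma^{-8}$. Also $|\min\{Wm,R\}-\min\{m,R\}|\le R|W-1|$ for all $m\ge0$.
- Each event $\|z_l\|>\Gamma^2$ has probability at most $2de^{-\Gamma}$. If none occurs, rounding changes the quadratic form by at most $2\Gamma^{-5}$.

The value of $f$ at a point involves at most $|\mathcal A|+1$ pairs. It changes by at most twice the largest value, over those pairs, of the change in $c_p$ plus $\eta$ times the change in $m_M$. So at each fixed point, with probability at least $1-\Gamma^{-6}$, we have $|f^{(j)}-f|\le t_j$ for all $j\le j_1$.

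Let $\mathcal F_0$ consist of all possible $f^{(0)}$. For $j\ge1$, let $\mathcal F_j$ consist of all possible $[f^{(j)}-f^{(j-1)}]_{-\sigma_j}^{\sigma_j}$. The first property follows.

Let $S$ be the sum of the $j_1+1$ random functions just described. On the event above, no clipping occurs at the fixed point, and $S=f^{(j_1)}$ there. In all cases $|S-f|\le2\Gamma$. Thus $|\mathbb ES-f|\le\sigma/2+2\Gamma^{-5}\le\sigma$ at every point. Finally, $\mathbb ES\in\sum_j\operatorname{conv}(\mathcal F_j)$. ∎

## Appendix B: Concentration Inequalities

Let $X_t$ be adapted, let $\mathbb E_t$ denote expectation given the past, and let $a>0$ satisfy $a|X_t|\le1$. With probability at least $1-e^{-y}$,

$$\sum_tX_t\le\sum_t\mathbb E_tX_t+a\sum_t\mathbb E_tX_t^2+y/a.\tag{11}$$

Indeed, $e^u\le1+u+u^2$ for $|u|\le1$. So $\exp\sum_t(aX_t-a\mathbb E_tX_t-a^2\mathbb E_tX_t^2)$ is a supermartingale, and Markov's inequality applies.

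**Lemma 10.** With probability at least $1-1/\Gamma$ over $\mathcal D_0$, every $\theta\in\Theta(\mathcal D_0)$ overflows on a fresh transition with probability $O(dL/N)$.

*Proof.* Let $\|z\|_{x,s'}$ be the maximum of $|\langle\varphi(y),z\rangle|$ over the pairs $y$ of $(x,s')$. By a union bound, the following holds with probability at least $1-1/\Gamma$: every $z\in\mathcal G$ with $\|z\|_{x,s'}\le3/2$ throughout $\mathcal D_0$ has $\Pr(\|z\|_{x,s'}>3/2)\le12dL/N$.

Call $z\in\mathbb R^d$ *good* if $\|z\|\le\Gamma^2$ and $\|z\|_{x,s'}\le1$ throughout $\mathcal D_0$. By rounding, every good $z$ has $\Pr(\|z\|_{x,s'}>2)\le12dL/N$. This handles $\zeta$.

For $M$, draw $z\sim\mathcal N(0,M/(8L))$. By (5) and Gaussian tail bounds, $z$ is good with probability at least $1-1/\Gamma$. If a transition has a pair with $\varphi^\top M\varphi>32L$, then $\|z\|_{x,s'}>2$ with probability at least $0.3$ over $z$. By Fubini's theorem, such transitions have probability at most $(12dL/N+1/\Gamma)/0.3$. ∎

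**Lemma 11.** Let $P_{jk}(x)=\Pr(\operatorname{dig}_j(V_\zeta(s'))=k\mid x)$. With probability at least $1-3/\Gamma$, for all $\theta\in\Theta_0$ and all $j,k$,

$$\mathbb E_{\mu_B}\Big(\sqrt{\widehat P_{jk}}-\sqrt{P_{jk}}\Big)^2\lesssim\frac dN,\qquad\mathbb E_{\mu_B}\big(\widehat Y_\theta-\bar PY_\theta\big)^2\lesssim\frac{\rho^2d}N.$$

*Proof.* **Digits.** The label $y$ is determined by $(\zeta^\circ,j,k)$, so there are $e^{O(dL)}$ possible labels. Fix one and put $Q=\bar Py$. For $b\in\mathcal G$, define

$$Q_b=[\langle\varphi,b\rangle]_0^1+2/N,\qquad t_b=\big(\sqrt{Q_b}-\sqrt Q\big)^2,\qquad X_b=\tfrac12\big(y\log(Q_b/Q)-Q_b+Q\big).$$

The logarithmic term is zero when $y=0$. Since $t_b\le3$,

$$\mathbb E[e^{X_b}\mid x]=e^{(Q-Q_b)/2}\big(1-Q+\sqrt{QQ_b}\big)\le e^{-t_b/2}\le1-t_b/4.$$

Markov's inequality and a union bound show that, with probability at least $1-1/\Gamma$, all labels and all $b\in\mathcal G$ satisfy

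$$\sum_{\mathcal D_0}X_b+\frac N4\,\mathbb Et_b\le O(dL).$$

Take $b=\hat b^\circ$. Then $\widehat P_{jk}+1/N\le Q_b\le\widehat P_{jk}+3/N$ everywhere. By (2), the true parameter is feasible in (7), so optimality of $\hat b$ gives $2\sum_{\mathcal D_0}X_b\ge-3$. Hence $\mathbb Et_b=O(dL/N)$. The first bound follows because $(Q_b^{1/2}-\widehat P_{jk}^{1/2})^2\le3/N$.

**Least squares.** Condition on the pairs $x_t$ in $\mathcal D_0$. Let $\Pi$ be the projection onto the column space of the $N\times d$ design matrix. Put $\nu(f)=(f(s_t')-\bar Pf(x_t))_{t\le N}$.

For fixed $f$, Hoeffding's inequality on a $1/2$-net of the unit sphere of that space gives $\|\Pi\nu(f)\|=O(\|f\|_\infty\sqrt{d+u})$ with probability at least $1-e^{-u}$. Apply this to all members of the classes in Lemma 9 with $\sigma=\rho/\sqrt N$. The map $f\mapsto\|\Pi\nu(f)\|$ is a seminorm bounded by $2\sqrt N\|f\|_\infty$. So, with probability at least $1-1/\Gamma$,

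$$\sup_\theta\|\Pi\nu(Y_\theta)\|\lesssim\rho\sqrt d.$$

By (2), the true parameter is feasible in (6). The vector of in-sample errors therefore has norm at most $2\|\Pi\nu(Y_\theta)\|$, and clipping only reduces it.

To pass to $\mu_B$, consider $X=([\langle\varphi,b\rangle]_{-\rho}^\rho-[\langle\varphi,b'\rangle]_{-\rho}^\rho)^2\in[0,4\rho^2]$ for $b,b'\in\mathcal G$. Apply (11) to $-X$ with $a=1/(8\rho^2)$. With probability at least $1-1/\Gamma$, all such $X$ satisfy

$$N\,\mathbb EX\le2\sum_{\mathcal D_0}X+O(\rho^2dL).$$

Choose $b,b'$ to be the rounded fitted and true parameters. Rounding changes $X$ by $O(\rho\Gamma^{-7})=O(\rho^2/N)$. The second bound follows. ∎

## Appendix C: Computational Efficiency

There are $O(n/\epsilon)$ rounds in total. Each round solves at most $O(L)$ programs of the forms (6) and (7), and one program for $\theta_t$. The last program separates into a closed-form update for $p$, a convex quadratic program for $\zeta$, and a log-determinant program for $M$.

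Each program has at most $d^2$ variables and $O(n|\mathcal A|)$ explicit constraints. Each feasible set contains a ball of radius $\Gamma^{-O(1)}$ and lies in a ball of radius $\Gamma^{O(1)}$. For (7), the inner ball is centered at $\frac12\sum_s\psi(s)$. First-order optimality against $\mathrm{Id}/d$ gives $\operatorname{tr}M_t^{-1}\le\Gamma^{O(1)}$, so the log-determinant program can be restricted to a region where its objective is bounded. The ellipsoid method thus finds feasible solutions of any accuracy $\Gamma^{-O(1)}$ in polynomial time.

This accuracy suffices. An objective error of $\rho^2/4$ in (6) or (7) changes only the constants in Lemma 11. Since $\mathcal R$ is $\Gamma^{-O(1)}$-strongly convex, $\theta_t$ can be computed within $\Gamma^{-8}$ of the exact minimizer for the same losses. The regret bound in Appendix D.2 applies to these exact minimizers, because it uses only $|4\beta\langle u_t,\zeta_t\rangle|\le1$ and $\eta\varphi^\top M_t\varphi\le\rho$, and both hold with slack. The cumulative losses differ by $O(1)$.

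The weight $\bar w$ is evaluated from the stored regression coefficients. To run $\bar\pi$, draw a new uniform index $t$ at every step and play $\pi_{\theta_t}$. No step enumerates $\mathcal S$.

## Appendix D: Details of the Regret Bounds

### D.1 The $w$-Player

*Proof of Lemma 3.* The choice of $o_j$ gives two facts for all real $v$:

$$|T_j(v)-(v-v_0)|\le\tfrac34\,2^{-j},\qquad T_j(v)=0\ \text{ if }|v-v_0|<2^{-j-2}.$$

The difference $T_{j+1}-T_j$ has period $2^{-j}$ and is constant on each interval $[k2^{-j-2},(k+1)2^{-j-2})$. Its value at $v$ is therefore $A_{j,\operatorname{dig}_j(v)}(v_0)$.

This value is a multiple of $2^{-j-1}$ of magnitude at most $\frac98\,2^{-j}$, so its magnitude is at most $2^{-j}\le32$. It vanishes unless $2^{-j}\le8|v-v_0|$. The sum of squares is thus at most $\frac43\cdot64\,(v-v_0)^2\le86(v-v_0)^2$.

Finally, $T_{-5}=0$ on $[-2,2]$. So the sum of the differences telescopes to $T_{j_0}(v)$, which is within $\kappa$ of $v-v_0$. ∎

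*Proof of Lemma 4.* Work on the event of Lemma 11, and fix $\theta$ and $x$. For each $(j,k)$, drop the indices and let $u=|\widehat P^{1/2}-P^{1/2}|$. Then

$$|A|\,|\widehat P-P|\le|A|\big(2u\widehat P^{1/2}+u^2\big)\le\lambda A^2\widehat P+2u^2/\lambda.$$

Using $\widehat P\le2P+2u^2$ and $|A|\le32$, we obtain

$$AP-2u^2/\lambda\ \le\ (A+\lambda A^2)\widehat P\ \le\ AP+4\lambda A^2P+3u^2/\lambda.$$

By Lemma 3, $\sum_{j,k}A_{jk}P_{jk}$ is within $\kappa$ of $\bar PV_\zeta(x)-q_\zeta(x)$. Under $\pi_\theta$ we have $|V_\zeta(s')-q_\zeta(x')|\le2\rho$. So Lemma 3 also gives

$$4\lambda\sum_{j,k}A_{jk}^2P_{jk}\le344\lambda\,\mathbb E\big[2g_\zeta^2+8\rho^2\mid x\big]\le\frac\eta{27}\mathbb E[g_\zeta^2\mid x]+\kappa.$$

Next, $|\widehat Y_\theta-\bar PY_\theta|\le\kappa+(\widehat Y_\theta-\bar PY_\theta)^2/(4\kappa)$. Define

$$\operatorname{err}=\frac3\lambda\sum_{j,k}u_{jk}^2+\frac{(\widehat Y_\theta-\bar PY_\theta)^2}{4\kappa}.$$

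Summing the bounds above gives

$$G_\theta-2\kappa-\operatorname{err}\ \le\ \widehat G_\theta\ \le\ \mathbb E\big[\ell_\theta^{\eta/27}\mid x\big]+3\kappa+\operatorname{err}.$$

Lemma 11 and $\rho^2/\kappa\le1/\eta$ imply $2\,\mathbb E_{\mu_B}\operatorname{err}\le\xi$.

Let $w^*=\mu^*/(C^*\mu_B)\in[0,1]$, with $0/0=0$. By (8), $w_\theta$ maximizes $w(\widehat G_\theta+3\kappa)$ pointwise over $w\in[0,1]$. Hence

$$\mathbb E_{w_\theta,\pi_\theta}\big[\ell_\theta^{\eta/27}+6\kappa\big]\ge\mathbb E_{\mu_B}\big[w^*(\widehat G_\theta+3\kappa)\big]-\frac\xi2\ge\frac{\langle\mu^*,G_\theta\rangle+\kappa}{C^*}-\xi.$$

The flow equation (1) gives $\langle\mu^*,\bar P\max_aF_\theta\rangle\ge\langle\mu^*,F_\theta\rangle$. Therefore $\langle\mu^*,G_\theta\rangle\ge\langle\mu^*,c_p\rangle\ge0$. ∎

### D.2 The $\theta$-Player

*Proof of Lemma 5.* Work on the event of Lemma 10. By (11) with $a=1$, the number of overflow rounds is $O(dL)$, except with probability $1/\Gamma$.

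**Left inequality.** Let $X_t=\omega_t(\ell_{\theta_t}^{2\beta}+h)$. Then $|X_t|\le12$ and $X_t^2\le8\omega_t(g_{\zeta_t}^2+\rho^2)$. Apply (11) to $-X_t$ with $a=\beta/8$ and $y=L$. The variance term of round $t$ is at most $\mathbb E_{w_t,\pi_t}[\beta g_{\zeta_t}^2+\kappa]$, and $8L/\beta\le N\xi$. This proves the left inequality.

**Regret.** Let $\Phi_t=\mathcal R+\sum_{t'\le t}f_{t'}$, and let $\mathrm{Br}_t$ be its Bregman divergence. Define

$$S_t=\sup_{\theta'}\big\{f_t(\theta_t)-f_t(\theta')-\mathrm{Br}_{t-1}(\theta',\theta_t)\big\}.$$

First-order optimality of $\theta_t$ gives $\Phi_t(\theta_{t+1})-\Phi_{t-1}(\theta_t)\ge f_t(\theta_t)-S_t$. Summing over $t$, every $\theta\in\Theta$ satisfies

$$\sum_t\big(f_t(\theta_t)-f_t(\theta)\big)\le\mathcal R(\theta)-\mathcal R(\theta_1)+\sum_tS_t.$$

In overflow rounds $S_t=0$. In the other rounds it splits into three parts.

- *The vector $\zeta$.* Let $\Lambda_t=D^{-2}\mathrm{Id}+4\beta\sum_{t'\le t}\omega_{t'}u_{t'}u_{t'}^\top$, where the sum omits overflow rounds. This part is at most
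$$\tfrac12\|\nabla_\zeta f_t(\theta_t)\|^2_{\Lambda_t^{-1}}\le2\omega_t\|u_t\|^2_{\Lambda_t^{-1}}\le\frac1{2\beta}\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.$$
These terms sum to $O(dL/\beta)$.
- *The distribution $p$.* Let $c^i$ be the value of $c_p(x_t')$ at the $i$th vertex of the simplex. This part equals
$$\omega_t\sum_ip_{t,i}c^i+\frac1\alpha\log\sum_ip_{t,i}e^{-\alpha\omega_tc^i}\le\alpha\rho^2\omega_t=\kappa\omega_t.$$
- *The matrix $M$.* Put $W=\alpha\eta\omega_tM_t^{1/2}(\varphi_t\varphi_t^\top-\varphi_t'\varphi_t'^\top)M_t^{1/2}$. It has at most two nonzero eigenvalues, each of magnitude at most $\alpha\rho\omega_t\le1/2$. This part is at most
$$\frac1\alpha\big(\operatorname{tr}W-\log\det(\mathrm{Id}+W)\big)\le2\alpha\rho^2\omega_t=2\kappa\omega_t.$$

In the comparator, replace $M$ by $(1-\Gamma^{-3})M+\Gamma^{-3}M_1$. This changes its total loss by at most $1$. It also makes $\mathcal R(\theta)-\mathcal R(\theta_1)=O(1+dL/\alpha)$, which is $O(dL/\eta)$ by (4).

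Now let $\theta\in\Theta\cap\Theta(\mathcal D)$. In a round without overflow, $f_t$ agrees with $\omega_t\ell^{2\beta}$ up to $4\Gamma^{-7}$ at both $\theta_t$ and $\theta$. Each overflow round costs $O(1)$. Consequently

$$NZ\le\sum_t\omega_t\big(\ell_\theta^{2\beta}(x_t,x_t')+h+3\kappa\big)+O(dL/\eta).\tag{12}$$

**Right inequality.** Apply Lemma 9 to $\{e_\theta\}$ with $\sigma=\kappa$, and let $\tilde e$ be the approximation of $e_\theta$. The sum in (12) is at most

$$\sum_t\omega_t\big(g_\zeta+2\beta g_\zeta^2+h+4\kappa\big)+\sum_t\omega_t\tilde e.$$

For the first sum, apply (11) with $a=\beta/8$ and a union bound over $\zeta^\circ\in\mathcal G$. Except with probability $1/\Gamma$, it is at most

$$\sum_t\mathbb E_{w_t,\pi_t}\big[g_\zeta+3\beta g_\zeta^2+h+5\kappa\big]+O(dL/\eta).$$

For the second sum, apply (11) to $\omega_tf$ for every $f\in\mathcal F_j$, with $a_j=\kappa/((j_1+1)\sigma_j^2)$. This is allowed because $\sigma_j\ge\kappa$. Except with probability $1/\Gamma$, all $j$ and all $f\in\mathcal F_j$ satisfy

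$$\sum_t\omega_tf-\sum_t\mathbb E_{w_t,\pi_t}\Big[f+\frac\kappa{j_1+1}\Big]\le\frac{\log((j_1+1)\Gamma|\mathcal F_j|)}{a_j}\lesssim\frac{\rho^2d}\kappa\le\frac d\eta.$$

This inequality is affine in $f$, so it extends to $\operatorname{conv}(\mathcal F_j)$. Summing over $j$ and using $\tilde e\le e_\theta+\kappa$ gives

$$\sum_t\omega_t\tilde e-\sum_t\mathbb E_{w_t,\pi_t}[e_\theta+2\kappa]\lesssim d/\eta.$$

Substituting both bounds into (12) proves the right inequality. The total failure probability is at most $5/\Gamma$. ∎

## Appendix E: Details of the Lower Bounds

The symbols $m,p,u,z,\sigma$ are local to this appendix.

*Proof of Theorem 7.* **Instances.** Let $m=\lfloor d/4\rfloor-1$, $p=6/B$, $u\in(0,1/2]$ and $\sigma\in\{\pm1\}^m$. The states are $s_0,1,\dots,m,z$, and the actions are $\pm1$. The dynamics are as follows.

- From $s_0$, the next state is uniform on $\{1,\dots,m\}$.
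- From $(j,a)$, the process moves to $z$ with probability $p(1-ua\sigma_j)$ and otherwise stays at $j$.
- From $z$, it moves to $s_0$ with probability $p$ and otherwise stays.

The reward $r$ is $1$ on the states $1,\dots,m$ and $0$ elsewhere. We use one-hot features, with one coordinate for each $(j,a)$, one for $s_0$ and one for $z$, padded with zeros. Assumption 1 holds with $D=\sqrt d$.

Under $\bar P$ and any stationary policy, the expected time to reach $s_0$ is at most $3/p=B/2$. The expected sum of $r-J$ until that time solves (3) and has span at most $B$. So Assumption 2 holds, and the same argument works for any reward in $[0,1]$.

Let $\mu_B$ put mass $2/(C^*m)$ on each $(j,a)$ and split the rest equally between $(s_0,1)$ and $(z,1)$. Let $\pi^*$ play $\sigma_j$ at $j$ and $1$ elsewhere. By symmetry its occupancy at each $j$ is at most $1/m$, so its concentrability is at most $C^*/2$.

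**Suboptimality.** For a stationary $\pi$, let $\varepsilon_j=\pi(-\sigma_j|j)$ and $p_j=p(1-u+2u\varepsilon_j)$. Under $\bar P$, the mean holding times at $j$ and $z$ are

$$t_j=\frac1{1-\gamma+\gamma p_j},\qquad t_z=\frac1{1-\gamma+\gamma p}.$$

They satisfy $\frac1{2p}\le t_j\le\frac2p$ and $\frac1{2p}\le t_z\le\frac1p$. Write $\bar t$ and $\bar\varepsilon$ for averages over $j$. The renewal-reward formula at $s_0$ gives

$$J(\pi)=\frac{\gamma\bar t}{1+\gamma\bar t+\gamma\big(1-(1-\gamma)\bar t\big)t_z}.$$

The denominator is at most $4/p$. So the derivative in $\bar t$ is at least $\gamma(1+\gamma t_z)p^2/16\ge p/40$.

Let $t^*$ be the holding time under $\pi^*$. Then $t^*-t_j=2\gamma pu\varepsilon_jt^*t_j\ge u\varepsilon_j/(3p)$. Thus $\pi^*$ is optimal, and

$$J(\pi^*)-J(\pi)\ge u\bar\varepsilon/120.$$

By averaging, the same inequality holds for mixtures.

**Testing.** Flipping one sign $\sigma_j$ changes the law of the data by a KL divergence of at most

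$$n\cdot\frac4{C^*m}\cdot\frac{(2pu)^2}{p/8}=\frac{128\,npu^2}{C^*m}.$$

Suppose this is at most $1/2$, and draw $\sigma$ uniformly. Pinsker's inequality gives $\mathbb E\varepsilon_j\ge1/4$ for every $j$, so $\Pr(\bar\varepsilon\ge1/8)\ge1/7$. For some $\sigma$, the learner therefore loses at least $u/960$ with probability at least $1/7$. Taking $u=1000\epsilon$ proves the theorem. ∎

*Proof of the lower bound in Theorem 8.* Add to each action a bit $b\in\{0,1\}$ that does not affect transitions and is uniform under $\mu_B$. This doubles the number of features, which remains at most $d$. Set

$$r_0=b,\qquad r_1=r/2+2\phi(1-b),\qquad\tau_1=J(\pi^*)/2+\phi,$$

where $J$ still denotes the value for the reward $r$. The threshold does not depend on $\sigma$.

Every policy has $J_1=J/2+2\phi(1-J_0)$. Hence $\pi^*$ with a uniform bit is optimal, with $J_0=1/2$. The policy $\pi^*$ with $b=0$ has margin $\phi$. Both have concentrability at most $C^*$.

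An exactly feasible policy with $J_0\ge1/2-\epsilon$ must have $J\ge J(\pi^*)-4\phi\epsilon$. The preceding argument with $u=4000\phi\epsilon$ gives $n=\Omega(C^*dB/(\phi\epsilon)^2)$. ∎
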